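\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Tight bounds on steepest-descent augmentation for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Steepest-descent augmentation extends minimum-mean cycle canceling to linear programs. For $n$ bounded variables, $m$ independent equations and circuit imbalance $\kappa$, it is known to need $O(n^2m\kappa\log(\kappa+n))$ steps. We improve this to $O((n-m)^2m\kappa\log(2\kappa))$. We also prove a lower bound that matches up to an absolute constant, under every tie-breaking rule, for $\kappa$ ranging from a constant to an exponential in $\min\{m,n-m\}$. For polyhedra of fixed dimension $\delta$ given by $m_B$ inequalities, we show that the worst case is $\Theta(m_B^{\lfloor\delta/2\rfloor})$ steps, where counting circuits gives $O(m_B^{\delta-1})$.
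\end{abstract}

\section{Introduction}

We study the linear program $\min\{c^Tx\colon x\in P\}$ over a pointed polyhedron
\[
P=\{x\in\R^n\colon Ax=b,\ Bx\le d\}
\]
of dimension $\delta\ge1$, where $B$ has $m_B$ rows. Our bounds are stated in terms of the circuits of $P$, which we scale as follows.

\begin{definition}[Circuits]
The set $\mathcal C(A,B)$ contains each $g\in\ker(A)\setminus\{0\}$ for which $\supp(Bg)$ is inclusion-minimal and the smallest nonzero $|(Bg)_i|$ equals $1$. The \emph{circuit imbalance} and the \emph{circuit length} are
\[
\kappa=\max_{g\in\mathcal C(A,B)}\|Bg\|_\infty,\qquad \ell=\max_{g\in\mathcal C(A,B)}\|Bg\|_1 .
\]
\end{definition}

An important special case is the \emph{box form} $Ax=b$, $0\le x\le u$, with $A\in\R^{m\times n}$ of rank $m\ge1$. Here $\|Bg\|_1=2\|g\|_1$, and $\kappa$ is the usual circuit imbalance of $A$ \cite{env}. A circuit has at most $m+1$ nonzero entries, so $\ell\le2(m+1)\kappa$. Also $\delta\le n-m$.

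The \emph{steepest-descent} scheme of De Loera, Hemmecke and Lee \cite{dhl}, extended to general polyhedra in \cite{bv-model}, repeatedly takes a maximal step along a feasible circuit minimizing $c^Tg/\|Bg\|_1$. Borgwardt and Viss \cite[Theorem 1]{bv} allow any minimizing direction, circuit or not, and bound the number of steps by
\begin{equation}\label{eq:bv}
\delta\cdot\left|\left\{c^Tg/\|Bg\|_1\colon g\in\mathcal C(A,B)\right\}\right|.
\end{equation}
De Loera, Kafer and Sanit\`a \cite{dks} give a bound that involves the initial optimality gap.

For network flows, the scheme is the minimum-mean cycle canceling algorithm of Goldberg and Tarjan \cite{gt}, for which Radzik and Goldberg \cite{rg} proved tight bounds. Ekbatani, Natura and V\'egh \cite[Theorem 8.4]{env} carried the Goldberg--Tarjan analysis over to the box form and obtained
\begin{equation}\label{eq:env}
O(n^2m\kappa\log(\kappa+n))
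\end{equation}
steps. To our knowledge, this is the best bound so far in terms of $n$, $m$ and $\kappa$. In related work, Gauthier and Desrosiers \cite{gd} obtain a pseudo-polynomial number $O(n\Delta)$ of phases, for a different parameter $\Delta$ depending on $m$ and $A$. Other augmentation rules need only $\mathrm{poly}(n,\log\kappa)$ steps \cite{dknv}, and circuit walks of strongly polynomial length always exist \cite{natura}, but these results do not bound steepest descent.

Both (\ref{eq:bv}) and (\ref{eq:env}) leave open how many steps the scheme can really take. We prove that it takes at most $\delta^2\ell(7+\ln\kappa)$ steps on every pointed polyhedron, with non-circuit directions allowed. In box form this is
\[
O((n-m)^2m\kappa\log(2\kappa)).
\]
We then construct programs showing that all of these factors, including the logarithm, are needed simultaneously. In particular, the scheme can take exponentially many steps. We also show that the number of steps never exceeds the number of faces of $P$, which gives the exact order of the worst case in each fixed dimension.

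Section~\ref{sec:upper} contains the upper bounds (Theorem~\ref{thm:upper}). Section~\ref{sec:construction} describes a family of programs on which the scheme is slow. Section~\ref{sec:worst} derives the matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:fixed}), compares the results with earlier ones (Section~\ref{sec:comparison}) and lists the cases left open (Section~\ref{sec:open}).

\section{Steepest-descent Augmentation}\label{sec:upper}

For $x\in P$, let $I(x)=\{i\colon (Bx)_i=d_i\}$ be the set of \emph{tight} rows. A vector $y\in\ker(A)$ is \emph{strictly feasible} at $x$ if $x+\alpha y\in P$ for some $\alpha>0$, that is, if $(By)_i\le0$ for all $i\in I(x)$. Such vectors lie in the $\delta$-dimensional linear space $V$ parallel to the affine hull of $P$.

\begin{definition}[Steepest-descent Run]
The \emph{steepness} of $y\in\ker(A)\setminus\{0\}$ is $\sigma(y)=-c^Ty/\|By\|_1$. If $x\in P$ is optimal, set $\eps(x)=0$. Otherwise let $\eps(x)>0$ be the largest steepness of a strictly feasible direction at $x$, and call the directions attaining it \emph{steepest}. A \emph{run} of $T$ steps is a sequence $x_0,\dots,x_T\in P$ with $x_{t+1}=x_t+\alpha_ty_t$, where $y_t$ is steepest at $x_t$ and $\alpha_t=\max\{\alpha\colon x_t+\alpha y_t\in P\}<\infty$.
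\end{definition}

The scheme stops when it reaches an optimum or selects a direction with unbounded step length. A bound on all runs therefore covers unbounded programs as well.

We use the \emph{conformal sum} property \cite{rock}: every nonzero $y\in\ker(A)$ is a positive combination of circuits $g$ such that each nonzero entry of $Bg$ has the sign of the corresponding entry of $By$. The norm is additive over such a sum, so $\sigma(y)$ is a weighted average of the values $\sigma(g)$. Hence, as observed in \cite{bv}, the conformal circuits of a steepest direction are steepest too.

\begin{theorem}\label{thm:upper}
The number $T$ of steps of any run satisfies the following.
\begin{enumerate}
\item[(i)] $T\le\delta^2\ell\,(7+\ln\kappa)$.
\item[(ii)] $T$ is at most the number of faces of $P$ of positive dimension.
\item[(iii)] $T\le\delta N$, where $N$ is the largest length of a sequence of positive steepness values of circuits in which each term is at most $1-1/\ell$ times the preceding one.
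\end{enumerate}
\end{theorem}

Part (iii) implies (\ref{eq:bv}): only well-separated steepness values need to be counted. The proof uses dual certificates, phases and fixed constraints as in \cite{gt,env}, and the idea of saving a logarithm by charging phases to final reduced costs comes from \cite{rg}. Two further points lead to (i). Both the length of a phase and the number of charged constraints are bounded by $\delta$. In addition, each charge is capped at $1$, so that large circuit entries cost a factor $\ln\kappa$ rather than $\kappa$.

For $\eta\ge0$, call $z\in\R^{m_B}$ an \emph{$\eta$-certificate} for $x\in P$ if
\[
-c^Ty=z^TBy\ \ \text{for all }y\in V,\qquad z_i\ge-\eta\ \ \text{for all }i,\qquad z_i\le\eta\ \ \text{for all }i\notin I(x).
\]
Every strictly feasible $y$ at $x$ then satisfies
\begin{equation}\label{eq:termwise}
z_i(By)_i\le\eta\,|(By)_i|\qquad\text{for all }i,
\end{equation}
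and summing over $i$ gives $\eps(x)\le\eta$.

\begin{lemma}\label{lem:cert}
Every $x\in P$ has an $\eps(x)$-certificate $z=e+a$ with $\|e\|_\infty\le\eps(x)$, $a\ge0$, $\supp(a)\subseteq I(x)$ and $|\supp(a)|\le\delta$.
\end{lemma}

\begin{proof}
The function $c^Ty+\eps(x)\|By\|_1$ is nonnegative on the cone $\{y\in V\colon(By)_i\le0\text{ for }i\in I(x)\}$. By linear programming duality, there are $e$ with $\|e\|_\infty\le\eps(x)$ and $a\ge0$ supported on $I(x)$ such that $c+B^T(e+a)$ is orthogonal to $V$. Carath\'eodory's theorem, applied to the tight rows as linear forms on $V$, lets us take $|\supp(a)|\le\delta$. \qed
\end{proof}

Fix a run with $T\ge1$ and write $\eps_t=\eps(x_t)$. For each step $t$, choose a \emph{blocking row}, that is, an $i\in I(x_{t+1})$ with $(By_t)_i>0$.

\begin{lemma}\label{lem:phase}
For every $t<T$ we have $\eps_{t+1}\le\eps_t=\eps((x_t+x_{t+1})/2)$. Moreover, there is an index $t'$ with $t<t'\le\min\{t+\delta,T\}$ such that:
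\begin{enumerate}
\item[(a)] the blocking row of step $t$ is tight at $x_{t+1},\dots,x_{t'}$;
\item[(b)] if $t'<T$, some conformal circuit $g$ of $y_{t'}$ satisfies $\eps_{t'}\le(1-1/\|Bg\|_1)\,\eps_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be an $\eps_t$-certificate for $x_t$. Call $y$ \emph{aligned} if $z_i(By)_i>0$ for all $i\in\supp(By)$. Since $y_t$ is steepest, it satisfies (\ref{eq:termwise}) with equality for $\eta=\eps_t>0$, so it is aligned. Let $t'$ be the first index after $t$ for which $y_{t'}$ is not aligned, or $t'=T$ if there is none.

A row that ceases to be tight along an aligned direction $y$ has $(By)_i<0$, and hence $z_i<0$. Thus $z$ remains an $\eps_t$-certificate on the whole path from $x_t$ to $x_{t'}$. This gives the first assertion, because $y_t$ is still strictly feasible at the midpoint of step $t$.

Let $i$ be the blocking row of a step $s$ with $t\le s<t'$. Then $z_i>0$, so aligned directions have $(By)_i\ge0$. Row $i$ therefore stays tight until $x_{t'}$, and $(By_r)_i=0$ for $s<r<t'$. This proves (a). Since $(By_s)_i\ne0$, it also shows that $y_t,\dots,y_{t'-1}\in V$ are linearly independent, so $t'-t\le\delta$.

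If $t'<T$, some conformal circuit $g$ of $y_{t'}$ has a row $i$ with $|(Bg)_i|\ge1$ and $z_i(Bg)_i\le0$. This circuit is steepest at $x_{t'}$. Applying (\ref{eq:termwise}) to the other rows yields $\eps_{t'}\|Bg\|_1=z^TBg\le\eps_t(\|Bg\|_1-1)$. \qed
\end{proof}

\begin{lemma}\label{lem:prox}
Let $e+a$ be the certificate of Lemma~\ref{lem:cert} for $x_T$. If $t\le T$ and $i\notin I(x_t)$, then $a_i\le2\ell\eps_t$.
\end{lemma}

\begin{proof}
Assume $a_i>0$. Then $i\in I(x_T)$, so $x_T-x_t$ has a conformal circuit $g$ with $(Bg)_i\ge1$. By conformality, $g$ is strictly feasible at $x_t$, and $(Bg)_j\ge0$ for all $j\in I(x_T)$. Hence
\[
\eps_t\|Bg\|_1\ge-c^Tg=(e+a)^TBg\ge a_i-\eps_T\|Bg\|_1 .
\]
The claim follows from $\eps_T\le\eps_t$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For (ii), let $F_t$ be the face whose relative interior contains the midpoint of step $t$. Suppose $F_t=F_s$ with $t<s<T$. Since $\eps(x)$ depends only on $I(x)$, Lemma~\ref{lem:phase} gives $\eps_s=\eps_t$. Part (b) and monotonicity then force $s<t'$. By (a), the blocking row of step $t$ is tight at the midpoint of step $s$. It is not tight at the midpoint of step $t$, a contradiction.

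Next, set $t_0=0$ and $t_{j+1}=t_j'$ until $t_{h+1}=T$. Then $T\le\delta(h+1)$. Put $\eta_j=\eps_{t_j}>0$ for $0\le j\le h$. For $1\le j\le h$, Lemma~\ref{lem:phase} provides a conformal circuit $g_j$ of $y_{t_j}$, of length $\lambda_j=\|Bg_j\|_1\le\ell$, with
\begin{equation}\label{eq:drop}
\eta_j\le(1-1/\lambda_j)\,\eta_{j-1}.
\end{equation}
Each $\eta_j$ is the steepness of a circuit, so (iii) follows.

For (i), we draw two consequences from (\ref{eq:drop}). For all $r>0$ and $\rho\ge1$,
\begin{equation}\label{eq:two}
|\{j\colon r\le\eta_j\le\rho r\}|\le1+\ell\ln\rho,
\qquad
\sum_{j\ge1\colon\eta_j>r}\frac1{\lambda_j\eta_j}\le\frac1r .
\end{equation}
The first holds because $1-1/\lambda_j\le\exp(-1/\ell)$. The second follows by telescoping $1/(\lambda_j\eta_j)\le1/\eta_j-1/\eta_{j-1}$.

Let $J=\{j\in\{1,\dots,h\}\colon\eta_j\ge2\eps_T\}$. Then $h\le|J|+1+\ell\ln2$; this is trivial if $\eps_T=0$ and follows from (\ref{eq:two}) otherwise. Take $e+a$ as in Lemma~\ref{lem:prox} and let $S_j=\supp(a)\cap\supp(Bg_j)$. For $j\in J$,
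\[
\lambda_j\eta_j=(e+a)^TBg_j\le\tfrac12\lambda_j\eta_j+\kappa\sum_{i\in S_j}a_i ,
\]
and consequently
\begin{equation}\label{eq:charge}
1\le\sum_{i\in S_j}\min\left\{1,\frac{2\kappa a_i}{\lambda_j\eta_j}\right\}.
\end{equation}

Sum (\ref{eq:charge}) over $j\in J$ and consider the terms of a fixed $i\in\supp(a)$. If $i\in S_j$, then $(By_{t_j})_i\ne0$, so row $i$ is not tight at one of $x_{t_j}$ and $x_{t_j+1}$. Lemma~\ref{lem:prox} gives $\eta_j\ge a_i/(2\ell)$. By (\ref{eq:two}), the terms with $\eta_j\le2\kappa a_i/\ell$ sum to at most $1+\ell\ln(4\kappa)$, and the remaining terms sum to at most $\ell$. There are at most $\delta$ choices of $i$, so
\[
T\le\delta\bigl(2+\ell\ln2+\delta(1+\ell+\ell\ln(4\kappa))\bigr)\le\delta^2\ell\,(4+\ln8+\ln\kappa).
\]
This proves (i). \qed
\end{proof}

\section{Construction}\label{sec:construction}

We now build programs on which the bound in (i) is attained. They consist of two parts that share one variable $v$. The \emph{counter} has no costs, but it makes many steps whenever $v$ rises after a fall. The \emph{driver} carries the objective and makes $v$ rise and fall many times.

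The counter uses the nested reflections behind the examples of Klee and Minty \cite{km} and Zadeh \cite{z73}; see also \cite{ghot}. Filling and emptying many parallel capacities in turn is a device from lower bounds for flow algorithms \cite{z72,rg}. What we need beyond these ideas is a counter that is steered by the norm alone, so that it works at every scale of steepness, and a driver in which each cost coefficient produces about $\log\kappa$ reversals.

We describe the programs as \emph{weighted systems}. Such a system is a linear space $X$ with a finite list of linear forms $f$ that vanish simultaneously only at $0$. Each form has a weight $\omega_f\ge1$ and possibly lower and upper bounds. Steepness is measured in the norm $\|g\|=\sum_f\omega_f|f(g)|$, and supports and circuits refer to the list of forms. This is the setting of Section~\ref{sec:upper}, up to a factor $2$ in the norm, with rows $\pm\omega_ff$ and with missing bounds never tight. Here we do not normalize circuits. The components of a direction are written with dots, as in $\dot v$.

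Fix integers $k,q\ge1$ and an even integer $p\ge2$. Put
\[
L=2^k,\qquad R=2^{p+1},\qquad\Gamma=6R^2,\qquad\gamma_i=6(2^{i+1}-1),
\]
and assume $\Gamma\le L$. The counter has variables $v,v_1,\dots,v_k,w_1,\dots,w_q$, and we abbreviate $v_0=\sum_iw_i$. The driver has variables $v,\tau,s_1,\dots,s_p,r_1,\dots,r_{2q}$. The space $X$ is defined by three equations on the driver:
\begin{align}\label{eq:driver}
\begin{split}
0&=\sum_as_a+\sum_{j\text{ even}}r_j-\sum_{j\text{ odd}}r_j,\\
\tau&=\sum_a2^as_a+R\sum_{j\text{ even}}r_j,\qquad
v=\sum_a(-2)^as_a+R\sum_{j\text{ even}}r_j .
\end{split}
\end{align}
Table~\ref{tab:system} lists the forms. We minimize $-\sum_jM^{-j}r_j$ for a sufficiently large $M$. The starting point is the origin, which is a vertex.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|c|c|}
\hline
Part & Form & Indices & Weight & Bounds\\
\hline\hline
both & $v$ & & $1$ & none\\
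\hline
counter & $v-v_k$ & & $25L$ & none\\
 & $v_k-v_i$ & $0\le i<k$ & $\gamma_i$ & none\\
 & $v_i$ & $1\le i\le k$ & $1$ & $[0,2^i]$\\
 & $v_i-v_{i-1}$ & $1\le i\le k$ & $1$ & $\ge0$\\
 & $v_i+v_{i-1}$ & $1\le i\le k$ & $1$ & $\le2^i$\\
 & $w_i$ & $1\le i\le q$ & $1+i/q$ & $[0,1/q]$\\
\hline
driver & $\tau$ & & $80L$ & none\\
 & $s_a$ & $1\le a\le p$ & $\Gamma$ & $[0,L]$\\
 & $r_j$ & $1\le j\le2q$ & $\Gamma$ & $[0,pL]$\\
\hline
\end{tabular}
\medskip
\caption{The weighted system.}\label{tab:system}
\end{table}

We first analyze the counter. Call a feasible counter state \emph{idle} if $v_0=\dots=v_{k-1}=0$, and \emph{folded} if
\[
v_{i-1}=\min\{v_i,\,2^i-v_i\}\qquad\text{for }1\le i\le k .
\]
In a folded state, $v_i$ is the distance from $v_k$ to $2^{i+1}\mathbb Z$. As a function of $v_k\in[0,L]$, it is piecewise linear with slopes $\pm1$ and integer breakpoints. In particular, $v_0$ crosses $[0,1]$ exactly $L$ times. For $v_k\in\{0,L\}$, the idle and the folded state coincide.

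At a given feasible state, let $\varphi(\beta)$ be the least norm of a strictly feasible counter direction with $\dot v=\beta$, where the norm includes the form $v$. The function $\varphi$ is nonnegative and positively homogeneous. Moving $v$ alone shows that $\varphi(\pm1)\le25L+1$. Hence $\varphi$ is $(25L+1)$-Lipschitz.

\begin{lemma}\label{lem:counter}
In each of the following cases, $\varphi(\beta)$ is attained only by the direction described.
\begin{enumerate}
\item[(a)] If $\beta=1$ and the state is folded with $v_k<L$, then $\dot v_k=1$ and the state stays folded. Of the $w_i$ that can move in the direction of $\dot v_0$, the one of least index moves; all other $w_i$ are constant.
\item[(b)] If $\beta=-1$ and the state is idle with $v_k>0$, then $\dot v_k=-1$ and the state stays idle.
\item[(c)] If $\beta=1$ and $v_k=L$, or if $\beta=-1$ and $v_k=0$, then only $v$ moves.
\end{enumerate}
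\end{lemma}

\begin{proof}
Let $G(\theta)\in[0,\infty]$ be the least contribution of the counter forms other than $v$ and $v-v_k$, over strictly feasible directions with $\dot v_k=\theta$. Then
\[
\varphi(\beta)=1+\min_\theta\bigl(25L\,|\beta-\theta|+G(\theta)\bigr)\qquad\text{for }\beta=\pm1 .
\]
The function $G$ is positively homogeneous, and $G(0)=0$ is attained only if no $v_i$ or $w_i$ moves. If $G(\beta)=\infty$, the unique best choice is $\theta=0$, which proves (c). If $G(\beta)<25L$, the unique best choice is $\theta=\beta$. For (a) and (b) it thus suffices to show that the stated direction is the only one attaining $G(\beta)$, and that $G(\beta)<25L$. We use
\[
\sum_{i<k}\gamma_i=12L-12-6k,\qquad\gamma_j-\sum_{i<j}\gamma_i=6(j+1).
\]

In case (b), feasibility requires $\dot w\ge0$ and $\dot v_i\ge0$ for $i<k$. The forms $v_k-v_i$ contribute $\sum_{i<k}\gamma_i(1+\dot v_i)$, and the unit-weight forms $v_k$ and $v_k\pm v_{k-1}$ contribute at least $3$. The value $\sum_{i<k}\gamma_i+3<25L$ is attained exactly by the stated direction.

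In case (a), let $g^*$ be the stated direction. It is strictly feasible and satisfies $\dot v_{i-1}=\pi_i\dot v_i$ for signs $\pi_i\in\{\pm1\}$. If $\pi_i=1$, the bound on $v_i-v_{i-1}$ is tight, and if $\pi_i=-1$, the bound on $v_i+v_{i-1}$ is tight. So every strictly feasible $g$ satisfies $\dot v_{i-1}\le\pi_i\dot v_i$. Take such a $g$ with $\dot v_k=1$, and let $e_i$ be the value of $v_i$ on $g-g^*$. Then $e_k=0$ and $\xi_{i-1}:=\pi_ie_i-e_{i-1}\ge0$. Solving this recursion gives
\[
e_i=-\xi_i+\sum_{i<j<k}\pm\,\xi_j\qquad\text{for }0\le i<k .
\]
Put $\Xi=\sum_{j<k}(j+1)\xi_j$, so that $\sum_i|e_i|\le\Xi$.

We have $|1-\dot v_i|\ge1-\dot v_i$, with equality for $g^*$. In passing from $g^*$ to $g$, the contribution of the forms $v_k-v_i$ therefore grows by at least
\[
-\sum_{i<k}\gamma_ie_i\ \ge\ \sum_{j<k}\xi_j\Bigl(\gamma_j-\sum_{i<j}\gamma_i\Bigr)=6\,\Xi .
\]
Let $\pi=\pm1$ be the value of $\dot v_0$ in $g^*$, and let $\omega\le2$ be the weight of the $w_i$ that moves in $g^*$. Every $w_i$ that can move in direction $\pi$ has weight at least $\omega$. The forms $w_i$ thus contribute at least $\omega(1+\pi e_0)\ge\omega-2|e_0|$ for $g$. Finally, $v_0$ occurs in two forms of weight $1$, and every other $v_i$ in at most five. Together, the forms $w_i$ and the forms of weight $1$ lose at most $5\sum_i|e_i|\le5\,\Xi$.

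The total for $g$ hence exceeds that for $g^*$ by at least $\Xi$. A minimizer must have $\Xi=0$ and so $e=0$. It then equals $g^*$, because the weights of the $w_i$ are positive and distinct. Lastly, $G(1)\le2\sum_{i<k}\gamma_i+3k+2<25L$. \qed
\end{proof}

The driver is meant to pass through \emph{rounds} $j=1,\dots,2q$, in which $r_j$ rises from $0$ to $pL$. In an odd round, $s_1,\dots,s_p$ rise from $0$ to $L$ one after another. In an even round, $s_p,\dots,s_1$ return to $0$ one after another. \emph{Stage} $(j,a)$ is the segment of round $j$ on which $s_a$ moves, without its final point. On this stage,
\begin{equation}\label{eq:stage}
r_i=pL\ \ (i<j),\qquad r_i=0\ \ (i>j),\qquad s_b=L\ \ (b<a),\qquad s_b=0\ \ (b>a).
\end{equation}
The \emph{stage direction} has $\dot r_j=1$ and
\[
(\dot s_a,\dot\tau,\dot v)=
\begin{cases}
(1,\ 2^a,\ (-2)^a)&\text{for odd }j,\\
(-1,\ R-2^a,\ R-(-2)^a)&\text{for even }j.
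\end{cases}
\]
In both cases $\dot\tau>0$ and $|\dot v|\ge1$.

\begin{lemma}\label{lem:driver}
Let $M$ be sufficiently large. No feasible point whose driver part lies on a stage is optimal. At such a point, every steepest direction can be scaled by a positive factor so that its driver part is the stage direction and its counter part attains $\varphi(\dot v)$.
\end{lemma}

\begin{proof}
Let the stage be $(j,a)$. We first minimize the norm over the strictly feasible directions with $\dot r_j=1$ and $\dot r_i=0$ for $i<j$. For a given driver part, the least norm is
\[
F=80L\,|\dot\tau|+\Gamma\bigl(\|\dot s\|_1+\|\dot r\|_1\bigr)+\varphi(\dot v).
\]
By (\ref{eq:driver}) and (\ref{eq:stage}), the driver part is the stage direction plus a nonnegative combination of the following vectors, whose other $s$- and $r$-components are zero:
\[
\begin{array}{lll}
\dot s_b=-1,\ \dot s_a=1\quad&(b<a),&\dot\tau=2^a-2^b;\\
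\dot s_b=1,\ \dot s_a=-1&(b>a),&\dot\tau=2^b-2^a;\\
\dot r_i=1,\ \dot s_a=1&(i>j\text{ odd}),&\dot\tau=2^a;\\
\dot r_i=1,\ \dot s_a=-1&(i>j\text{ even}),\quad&\dot\tau=R-2^a.
\end{array}
\]
Each of them has $\dot\tau=\alpha-\alpha'\ge1$ and $|\dot v|\le\alpha+\alpha'$ for some $\alpha\ge2\alpha'\ge0$, so $|\dot v|\le3\dot\tau$. The stage direction also has $\dot\tau>0$, so there is no cancellation in $|\dot\tau|$. Adding $\xi$ times one of these vectors therefore increases $F$ by at least
\[
\xi\bigl((80L-3(25L+1))\,\dot\tau-2\Gamma\bigr)\ge\xi\,(3L-3).
\]
Hence the minimizers are exactly the directions described in the lemma.

Let $Z$ be the set of their positive multiples. Among the nonzero strictly feasible directions with $\dot r_i=0$ for $i<j$, these are the maximizers of $\dot r_j/\|g\|$. By the conformal sum property, $Z$ contains a circuit. Also, conformal sums of members of $Z$ lie in $Z$.

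There are finitely many circuits up to scaling, and they do not depend on $M$ or on the point. For large $M$, ordering them by steepness $\sum_iM^{-i}\dot r_i/\|g\|$ is therefore the same as ordering the vectors $\dot r/\|g\|$ lexicographically, and lexicographically positive vectors give positive steepness. Strictly feasible directions have $\dot r_i\le0$ for $i<j$. So the point is not optimal, and every steepest circuit lies in $Z$. Every steepest direction is a conformal sum of steepest circuits and thus lies in $Z$ too. \qed
\end{proof}

\begin{lemma}\label{lem:run}
Starting at the origin, the steepest direction is unique up to scaling at every step, and the scheme takes at least $pq^2L/2$ steps.
\end{lemma}

\begin{proof}
We show by induction that the scheme traverses the stages in order, and that each stage begins with an idle counter and $v_k\in\{0,L\}$. During a stage, $v$ changes monotonically by at least $L$. Lemmas~\ref{lem:counter} and~\ref{lem:driver} determine the direction at each point as follows.

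If $v$ falls and $v_k=L$, the counter follows case (b) until $v_k=0$ and then case (c). If $v$ rises and $v_k=0$, it follows case (a) until $v_k=L$ and then case (c). Otherwise it follows case (c) throughout. The stage thus ends with an idle counter, where $v_k=0$ after a fall and $v_k=L$ after a rise.

The direction of this feasible path changes only when a moving variable $s_a$, $v_k$ or $w_i$ reaches a bound. Indeed, in case (a) the slopes of the $v_i$ change only at integer values of $v_k$, where some $w_i$ reaches a bound. The segments of the path are therefore exactly the maximal steps of the scheme. At its end all $r_j$ equal $pL$, which is optimal.

In each of the $q$ odd rounds, each of the $p/2$ stages with even $a$ is a rise that follows a fall. During such a stage, $v_0$ crosses $[0,1]$ exactly $L$ times. Each crossing moves $w_1,\dots,w_q$ from one bound to the other, one at a time, and so takes $q$ steps. \qed
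\end{proof}

It remains to pass to box form with a small imbalance. Fix $K\ge\Gamma^2$. Represent each form $f$ by $n_f=\lceil\omega_f/K\rceil$ coordinates, all equal to $(\omega_f/n_f)f$ and bounded accordingly. The factor $\omega_f/n_f$ is at most $K$, and it either equals $\omega_f$ or exceeds $K/2$. So all factors lie in $[1,K]$, the factor of $\tau$ lies in $[\Gamma,K]$, and the factors of the $s_a$ and $r_j$ equal $\Gamma$.

This embeds $X$ as the kernel of a matrix $A$ of full row rank and turns $\|\cdot\|$ into the $1$-norm. Replace missing bounds by finite ones that are never tight along the run, and translate the lower bounds to zero. The result is a program in box form with the same run.

\begin{lemma}\label{lem:kappa}
The matrix $A$ has circuit imbalance at most $2K$, a kernel of dimension $k+p+3q-1$, and at most $3k+4+117L/K$ rows.
\end{lemma}

\begin{proof}
The dimension of $X$ is read off from (\ref{eq:driver}). There are $4k+p+3q+3$ forms. Only those of weight $25L$, $\gamma_i$ or $80L$ can have $n_f>1$, and these weights sum to at most $117L$. This gives the number of rows. For the imbalance, we use that a vector whose support lies in that of a circuit is a multiple of this circuit.

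Consider a circuit of the counter alone. If $\dot w_i$ and $\dot w_j$ are nonzero for some $i\ne j$, it is a multiple of the vector with $\dot w_i=1$, $\dot w_j=-1$ and all other variables zero. Otherwise, replacing each variable by its sign keeps all vanishing forms at zero, so the circuit is a multiple of its sign vector. In both cases it can be scaled so that $\dot v\in\{0,\pm1\}$ and all forms take values in $\{0,\pm1,\pm2\}$.

Consider a circuit of the driver alone. The matrix of (\ref{eq:driver}) is integral, and the entries of its three rows are bounded by $1$, $R$ and $R$ in absolute value. By Cramer's rule, the nonzero components of the circuit differ in absolute value by a factor of at most $6R^2=\Gamma$. We claim that $\dot v\ne0$ implies $|\dot\tau|\le|\dot v|$. After negating the $r_j$ with odd $j$, the coefficients of each $s_a$ and $r_j$ in (\ref{eq:driver}) have the form $(1,|\alpha|,\alpha)$. At least two of these variables are nonzero in the circuit. If $\dot\tau$ and $\dot v$ are both nonzero, the circuit is a multiple of the vector in which two such variables equal $1$ and $-1$ and the others vanish. That vector has $\dot\tau=|\alpha|-|\alpha'|$ and $\dot v=\alpha-\alpha'$, which proves the claim.

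Now let $g$ be a circuit of the whole system, and suppose first that $|\dot v|=1$. Both parts of $g$ are circuits of their own systems. Otherwise one part would admit a nonzero vector of smaller support. Extending it by zero if its $v$-component vanishes, and by a multiple of the other part if not, would contradict minimality. In box form, the nonzero coordinates of $g$ thus have absolute values in $[1,2K]$ for the counter and in $[1,\Gamma^2]$ for the $s_a$ and $r_j$. Those for $\tau$ lie in $[1,K]$, since $\dot\tau=0$ or $1/\Gamma\le|\dot\tau|\le1$.

If $\dot v=0$, each part extends by zero, so $g$ is a circuit of one part and vanishes on the other. A counter circuit has ratios at most $2K$. For a driver circuit scaled to $|\dot\tau|=1$, all nonzero coordinates have absolute values in $[1,K]$. For a driver circuit with $\dot\tau=0$, all ratios are at most $\Gamma$. \qed
\end{proof}

\section{Worst-case Results}\label{sec:worst}

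Let $T(m,n,\kappa)$ be the largest number of steps of a run on a program in box form with $m$ equations, $n$ variables and circuit imbalance at most $\kappa$.

\begin{theorem}\label{thm:lower}
If $\kappa\ge2^{19}$ and $\min\{m,n-m\}\ge8\log_2(m\kappa)$, then
\[
10^{-6}\,(n-m)^2m\kappa\log_2\kappa\ \le\ T(m,n,\kappa)\ \le\ 2(n-m)^2(m+1)\kappa\,(7+\ln\kappa).
\]
The lower bound holds for a run that starts at a vertex and has a unique steepest direction, up to scaling, at every step.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i). For the lower bound, apply the construction with
\[
K=\frac\kappa2,\qquad p=2\left\lfloor\frac{\log_2\kappa-11}8\right\rfloor,\qquad k=\left\lfloor\log_2\frac{m\kappa}{468}\right\rfloor,\qquad q=\left\lfloor\frac{n-m}4\right\rfloor .
\]
The hypotheses give $p\ge2$ and $m,\,n-m\ge152$. We have $\Gamma^2\le2^{4p+10}\le K$ and $L>m\kappa/936\ge\sqrt\kappa\ge\Gamma$, so the parameters are admissible.

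By Lemma~\ref{lem:kappa}, the imbalance is at most $\kappa$, and the number of rows is at most $3m/8+4+m/2\le m$. Since $k+p\le(n-m)/4$, the kernel has dimension at most $n-m$. To reach exactly $m$ rows and $n$ columns, add variables that are fixed to zero by new equations, and variables in $[0,1]$ with zero column and zero cost that start at zero. This changes neither the imbalance nor the steepest directions.

Finally, $\log_2\kappa<4p+19\le14p$ and $q\ge(n-m)/5$. By Lemma~\ref{lem:run}, the number of steps is at least
\[
\frac12\cdot\frac{\log_2\kappa}{14}\cdot\frac{(n-m)^2}{25}\cdot\frac{m\kappa}{936},
\]
which exceeds the stated bound. \qed
\end{proof}

Taking $n=2m$ and $\kappa=2^{m/16}$ gives runs of $2^{\Omega(n)}$ steps. Thus no tie-breaking rule, and no use of non-circuit directions, makes steepest descent polynomial in $n$ and $\log\kappa$.

Part (ii) of Theorem~\ref{thm:upper} is also of the right order. To show this, we distort the norm so that the scheme follows a planar projection of the polytope. Black \cite{black} uses a similar idea for steepest-edge simplex rules.

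\begin{theorem}\label{thm:fixed}
For fixed $\delta\ge2$, the largest number of steps of a run on a $\delta$-dimensional pointed polyhedron given by at most $m_B$ inequalities is $\Theta(m_B^{\lfloor\delta/2\rfloor})$.
\end{theorem}

\begin{proof}
One further inequality turns $P$ into a polytope that meets the relative interior of every face of $P$. By the Upper Bound Theorem \cite{mcm}, a $\delta$-polytope with at most $m_B+1$ facets has $O(m_B^{\lfloor\delta/2\rfloor})$ faces. The upper bound now follows from Theorem~\ref{thm:upper}(ii).

Amenta and Ziegler \cite{az} construct $\delta$-polytopes $Q\subset\R^\delta$ with at most $m_B-1$ facets whose image under a linear map $x\mapsto(f^Tx,c^Tx)$ is a polygon with $\Omega(m_B^{\lfloor\delta/2\rfloor})$ vertices. A small perturbation of the map does not decrease this number. We may therefore assume that the map is injective on each $2$-face of $Q$, and that no edge of $Q$ is orthogonal to $f$ or $c$. The preimages of the edges and vertices of the polygon are then edges and vertices of $Q$. After changing the signs of $f$ and $c$ if necessary, at least a quarter of these edges form a path from the $f$-minimal vertex to the $c$-minimal vertex, on which each edge is the set of minimizers of $(c+\mu f)^Tx$ for some $\mu>0$.

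Add to the facet description of $Q$ an inequality with row $Hf^T$, $H>0$, that is nowhere tight. The circuit directions do not depend on $H$. Let $g^*$ be the direction of an edge of the path, with parameter $\mu$. It is a circuit direction with $f^Tg^*>0$ and $-c^Tg^*/f^Tg^*=\mu$. At the first vertex of the edge, any other improving strictly feasible direction $g$ has $(c+\mu f)^Tg>0$. Hence $f^Tg>0$ and $-c^Tg/f^Tg<\mu$.

Since $H\sigma(g)\to-c^Tg/f^Tg$ as $H\to\infty$ and there are finitely many circuits, $g^*$ is the only steepest circuit direction for large $H$. By the conformal sum property, it is the only steepest direction. For one sufficiently large $H$ this holds on every edge, and the scheme follows the whole path. \qed
\end{proof}

\subsection{Comparison of Bounds}\label{sec:comparison}

Table~\ref{tab:compare} sets the results beside (\ref{eq:bv}) and (\ref{eq:env}).

\begin{table}[ht]
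\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
Setting & Earlier bound & Theorem~\ref{thm:upper} & Lower bound\\
\hline\hline
Box form & $O(n^2m\kappa\log(\kappa+n))$ \cite{env} & $O((n-m)^2m\kappa\log(2\kappa))$ & Theorem~\ref{thm:lower}\\
\hline
Box form, $\kappa=1$ & $O(n^2m\log n)$ \cite{env} & $O((n-m)^2m)$ & --\\
\hline
Fixed dimension $\delta$ & $O(m_B^{\delta-1})$ \cite{bv} & $O(m_B^{\lfloor\delta/2\rfloor})$ & Theorem~\ref{thm:fixed}\\
\hline
\end{tabular}
\medskip
\caption{Bounds on the number of steepest-descent steps.}\label{tab:compare}
\end{table}

The gain over (\ref{eq:env}) is a factor of order $(n/(n-m))^2\log(\kappa+n)/\log(2\kappa)$. It is largest when there are many more inequalities than dimensions. For example, let $B$ be the arc-node incidence matrix of a dense connected digraph on $\nu$ nodes, with one variable fixed. Applied to the slack variables, (\ref{eq:env}) gives $O(\nu^6\log\nu)$ steps, while Theorem~\ref{thm:upper} gives $O(\nu^4)$. When $n-m=\Omega(n)$ and $\kappa\ge n^{\Omega(1)}$, the two bounds agree, and within the range of Theorem~\ref{thm:lower} neither can be improved.

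In fixed dimension, the estimate $O(m_B^{\delta-1})$ for (\ref{eq:bv}) is accurate. Generic $B\in\R^{m_B\times\delta}$ and $c$ give $2\binom{m_B}{\delta-1}$ circuits with distinct steepness values. Theorem~\ref{thm:fixed} roughly halves the exponent; for $\delta=3$, a quadratic bound becomes linear.

\subsection{Towards the Remaining Cases}\label{sec:open}

Theorem~\ref{thm:upper} holds without restrictions on the parameters, but our lower bounds leave two ranges open. The first is very small imbalance. The construction needs $\kappa$ to exceed a constant, which we have not optimized. For $\kappa=1$ there is the lower bound of \cite{rg} for network flows, but we do not know whether $\delta^2\ell$ is the right order when $\ell$ is much larger than $\delta$.

The second range is imbalance above the limit in Theorem~\ref{thm:lower}. Some limit is necessary, since the number of faces is bounded independently of $\kappa$. Theorem~\ref{thm:fixed} treats unrestricted imbalance in fixed dimension. It remains to determine how the worst case passes from the growth in Theorem~\ref{thm:lower} to such a purely combinatorial bound.

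\begin{thebibliography}{99}

\bibitem{az} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In \emph{Advances in Discrete and Computational Geometry}, Contemp. Math. 223, AMS, 1999.

\bibitem{black} A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

\bibitem{bv} S. Borgwardt and C. Viss. An implementation of steepest-descent augmentation for linear programs. \emph{Oper. Res. Lett.} 48, 2020. arXiv:1911.08636.

\bibitem{bv-model} S. Borgwardt and C. Viss. A polyhedral model for enumeration and optimization over the set of circuits. \emph{Discrete Appl. Math.} 308, 2022. arXiv:1811.00444.

\bibitem{dknv} D. Dadush, Z. K. Koh, B. Natura and L. A. V\'egh. On circuit diameter bounds via circuit imbalances. \emph{Math. Program.} 206, 2024. arXiv:2111.07913.

\bibitem{dhl} J. A. De Loera, R. Hemmecke and J. Lee. On augmentation algorithms for linear and integer-linear programming: from Edmonds--Karp to Bland and beyond. \emph{SIAM J. Optim.} 25, 2015.

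\bibitem{dks} J. A. De Loera, S. Kafer and L. Sanit\`a. Pivot rules for circuit-augmentation algorithms in linear optimization. \emph{SIAM J. Optim.} 32, 2022. arXiv:1909.12863.

\bibitem{env} F. Ekbatani, B. Natura and L. A. V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}, Cambridge University Press. arXiv:2108.03616.

\bibitem{ghot} B. G\"artner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

\bibitem{gd} J. B. Gauthier and J. Desrosiers. The minimum mean cycle-canceling algorithm for linear programs. \emph{European J. Oper. Res.} 298, 2022.

\bibitem{gt} A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. \emph{J. ACM} 36, 1989.

\bibitem{km} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 1972.

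\bibitem{mcm} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.

\bibitem{natura} B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

\bibitem{rg} T. Radzik and A. V. Goldberg. Tight bounds on the number of minimum-mean cycle cancellations and related results. \emph{Algorithmica} 11, 1994.

\bibitem{rock} R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969.

\bibitem{z72} N. Zadeh. Theoretical efficiency of the Edmonds--Karp algorithm for computing maximal flows. \emph{J. ACM} 19, 1972.

\bibitem{z73} N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Math. Program.} 5, 1973.

\end{thebibliography}

\end{document}
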